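\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{oss}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\Rin}{\mathcal R_{\mathrm{in}}}
\newcommand{\Rdec}{\mathcal R_{\mathrm{dec}}}
\newcommand{\Pin}{\mathcal P_{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strong Coordination over Two-Way Noisy Channels with Strictly Causal Encoding: The Price of Decoding the Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes with common randomness and strictly causal encoders share a finite memoryless two-way channel. Their signals and actions must be strongly coordinated according to a target in which the two channel inputs are independent and each carries positive information. We determine the region achieved by codes in which each node can decode the other's signal, as in block-Markov coding. For two separate links of positive capacity, such codes reach all achievable targets for every source if and only if one link is lossless. The price of decoding is unbounded. The nodes can agree on the inner product of two independent $\ell$-bit fading states over links of capacity about $\sqrt\ell$, and over links of capacity $4$ if the states are suitably correlated. Decoding even one signal requires capacity at least $\ell/2-1$.
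\end{abstract}

\section{Introduction}

Devices in a decentralized network listen to one another before they act, and the signals that they exchange are part of their observable behavior. Coordination theory asks which joint behaviors such devices can produce. In \emph{empirical coordination}, only the frequencies of the symbols have to match a target distribution. In \emph{strong coordination}, the whole sequence must be close in total variation to an i.i.d.\ one \cite{cpc}.

For a one-way channel with a strictly causal encoder, a single block-Markov architecture reaches every achievable target. The decoder recovers the signal sent in each block, and that signal carries a description of the previous block. Cuff and Schieler \cite{cs} characterized the empirical coordination region in this way. Cervia, Luzzi, Le Treust and Bloch \cite{cllb} showed that the same targets are achievable in the strong sense, and bounded the rate of common randomness. Related schemes are optimal for state communication \cite{ckm} and for coordination with channel feedback \cite{lt}.

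Strict causality is especially natural when both nodes talk, since each signal then reacts to what was received earlier. The architecture has an obvious extension to this case: decode both signals, and use them as bit pipes for an optimal interactive simulation code. There are good reasons to expect the extension to be optimal. Interactive simulation over bit pipes is fully characterized \cite{yga}, and separation is optimal for interactive lossy transmission over two independent memoryless links \cite{mm,ag}. Block-Markov inner bounds for the related problem of two-way sensing are given in \cite{aw}.

We show that this expectation is false, and we determine the links for which it is true. Throughout, the two signals are independent under the target, and each carries positive information. We first find the exact region of codes with decodable signals for every two-way channel, including the rate of common randomness. Our main result concerns two separate links of positive capacity: decodable signals reach all achievable targets for every source if and only if one link is lossless. We then show that the loss can be arbitrarily large. Finally, when the return link is deterministic, we prove an outer bound for arbitrary codes, and an explicit scheme attains its order in one example.

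Several tools come from earlier work. The block-Markov scheme combines \cite{cllb} with \cite{yga}. The converses embed one letter in a long code, as in \cite{kaspi,br,yga}. The main construction uses Beaver's multiplication triples \cite{beaver} to realize a Popescu--Rohrlich box \cite{pr}. Computing the syndrome of a distributed function goes back to K\"orner and Marton \cite{km}.

Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:model} presents the model and the results. Section~\ref{sec:ach} proves the inner bound and Section~\ref{sec:conv} the outer bounds. Section~\ref{sec:dich} proves the main result. The explicit linear schemes are in the appendix.

\section{Preliminaries}\label{sec:prel}

All alphabets are finite and logarithms are binary. We write $A^t=(A_1,\dots,A_t)$ and $A_s^t=(A_s,\dots,A_t)$. Distances between laws are in total variation. The first lemma is the random binning step of \cite[Section IV]{cllb}.

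\begin{lem}[Random binning {\cite{osrb}}]\label{lem:bin}
Fix $P_{XB}$, $\rho\ge0$ and $\varepsilon>0$ with $\rho+\varepsilon<I(X;B)$. Let $K$ and $M$ be independent uniform indices of rates $H(X|B)+\varepsilon$ and $\rho$. There is a stochastic map from $(K,M)$ to $X^n$ such that the law of $X^n$ is within $o(1)$ of $P_X^{\otimes n}$. Moreover, when $X^n$ is sent through $P_{B|X}$, the pair $(X^n,M)$ can be recovered from $(K,B^n)$ with error probability $o(1)$.
\end{lem}

From now on, we use the abbreviations
\[
A=(X_1,Z_1),\quad B=(X_2,Z_2),\quad X=(X_1,X_2),\quad Z=(Z_1,Z_2),\quad V=(V_1,V_2).
\]
In a \emph{protocol}, node 1 holds $(A,X)$ and node 2 holds $(B,X)$. Using independent local randomness, they take turns sending finitely many finite-valued messages, and then output $V_1$ and $V_2$ respectively. If $W$ is the list of messages, the \emph{costs} of the protocol are
\[
I_0:=I(W;V|AB),\qquad I_1:=I(W;A|BX),\qquad I_2:=I(W;B|AX).
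\]

\begin{lem}[{\cite[Theorem 1 and Section 4.2]{yga}}]\label{lem:yga}
Suppose that a protocol with $q$ rounds produces the law $P_{ABV}$, and let $\varepsilon>0$. Then there are $q$-round codes, acting on $n$ i.i.d.\ copies of the inputs, whose input-output law is within $o(1)$ of $P_{ABV}^{\otimes n}$. They use common randomness of rate $I_0+\varepsilon$, and fixed-length messages of total rate $I_i+\varepsilon$ from node $i$.
\end{lem}

\begin{defi}\label{def:cost}
For a law $\bar P=\bar P_{ABV}$, let $\mathcal I(\bar P)$ be the set of triples $(r_0,r_1,r_2)$ for which some sequence of protocols with input law $\bar P_{AB}$ has $P_{ABV}\to\bar P$ and $\limsup I_j\le r_j$ for $j=0,1,2$. The pair $(r_1,r_2)$ is \emph{sufficient} for $\bar P$ if $(r_0,r_1,r_2)\in\mathcal I(\bar P)$ for some $r_0$.
\end{defi}

\begin{lem}\label{lem:closed}
In Definition~\ref{def:cost}, it is enough that the input laws converge to $\bar P_{AB}$. Membership in $\mathcal I(\bar P)$ and sufficiency are preserved under joint limits of $\bar P$ and the rates.
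\end{lem}
\begin{IEEEproof}
For a fixed protocol, changing the input law by $\varepsilon$ changes the law of $(A,B,V,W)$ by $\varepsilon$. Each cost is a difference of conditional entropies of $A$, $B$ or $V$. Conditional entropy has a modulus of continuity that does not depend on the conditioning alphabet \cite{af}, so the costs are continuous in the input law, uniformly over protocols. This gives the first claim. The second follows by a diagonal argument, since $I_0\le\log|\mathcal V|$.
\end{IEEEproof}

The next lemma carries the usual rectangle property of protocols \cite{kn} to the limit.

\begin{lem}\label{lem:cross}
Let $(r_1,r_2)$ be sufficient for $\bar P$. There is a finite random variable $W$, jointly distributed with $(A,B,V)\sim\bar P$, such that $X$ is a function of $W$,
\[
r_1\ge I(WV_2;A|BX),\qquad r_2\ge I(WV_1;B|AX),
\]
and the following \emph{crossing property} holds. If $(a,v_1,b,v_2)$ and $(a',v_1',b',v_2')$ have positive probability given $W=w$, and $\bar P(a,b')\bar P(a',b)>0$, then so has $(a,v_1,b',v_2')$.
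\end{lem}
\begin{IEEEproof}
Take a protocol and append $X$ to $W$. Given $W=w$, the law of the inputs and outputs has the form $P_w=\bar P(a,b)\,\pi_{1,w}(a,v_1)\,\pi_{2,w}(b,v_2)$. Hence $I_1=I(WV_2;A|BX)$, $I_2=I(WV_1;B|AX)$, and for all arguments
\[
P_w(av_1bv_2)\,P_w(a'v_1'b'v_2')\,\bar P(ab')\,\bar P(a'b)
=P_w(av_1b'v_2')\,P_w(a'v_1'bv_2)\,\bar P(ab)\,\bar P(a'b').
\]
The laws that satisfy these identities and make $X$ constant form a compact set $\mathcal K$, and each has the crossing property. The image of $\mathcal K$ under $P\mapsto(P,H_P(A|BV_2),H_P(B|AV_1))$ is compact and finite-dimensional, so its convex hull is compact. For every protocol, this hull contains $(P_{ABV},H(A|BV_2W),H(B|AV_1W))$. A limit point along the protocols of Definition~\ref{def:cost} is therefore a finite mixture of images of laws in $\mathcal K$. Let $W$ index this mixture.
\end{IEEEproof}

\section{System model and main results}\label{sec:model}

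Two nodes share a memoryless two-way channel $\bar P_{Z_1Z_2|X_1X_2}$ and uniform common randomness $C$ of rate $R_0$. In slot $t$, node $i$ sends the signal $X_{i,t}$ and then observes $Z_{i,t}$. Thus $A_t$ and $B_t$ are the \emph{records} of the two nodes in that slot. The encoders are strictly causal: $X_{1,t}$ is a stochastic function of $(A^{t-1},C)$, and $X_{2,t}$ is a stochastic function of $(B^{t-1},C)$. After $n$ slots, the actions $V_1^n$ and $V_2^n$ are chosen as stochastic functions of $(A^n,C)$ and $(B^n,C)$. Since a node remembers its own signals, this is equivalent to using deterministic maps and local randomness.

The main special case is that of \emph{separate links}. Here $Z_1=(U_1,Y_2)$ and $Z_2=(U_2,Y_1)$, with law $\bar P_{U_1U_2}\bar P_{Y_1|X_1}\bar P_{Y_2|X_2}$. The pair $(U_1,U_2)$ is the source, and $\bar P_{Y_i|X_i}$ is the link leaving node $i$. A link is \emph{lossless} if no output is reachable from two inputs.

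A \emph{target} is a law $\bar P=\bar P_{X_1}\bar P_{X_2}\bar P_{Z|X}\bar P_{V|XZ}$ such that
\[
R_1:=I(X_1;B)>0\qquad\text{and}\qquad R_2:=I(X_2;A)>0 .
\]
For separate links, $R_i=I(X_i;Y_i)$. All closures are taken within the class of targets.

\begin{defi}
A pair $(\bar P,R_0)$ is \emph{achievable} if there are codes of lengths $n\to\infty$, and integers $\tilde n$ with $\tilde n/n\to1$, such that the law of $(A^{\tilde n},B^{\tilde n},V^{\tilde n})$ is within $o(1)$ of $\bar P^{\otimes\tilde n}$. The signal $X_1$ is \emph{decodable} if $H(X_1^n|B^nC)=o(n)$, and $X_2$ is decodable if $H(X_2^n|A^nC)=o(n)$. Let $\mathcal P$ be the closure of the set of targets achievable at some rate $R_0$. Let $\Rdec$ be the closure of the set of pairs achievable with both signals decodable.
\end{defi}

\begin{oss}
Giving up a vanishing fraction of the slots follows \cite{cllb}. Requiring independent signals excludes the familiar gain from using correlated sources to correlate the channel inputs \cite{ces}.
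\end{oss}

Define
\begin{align*}
\Rin&:=\left\{(\bar P,R_0)\ \middle|\
\begin{array}{l}
\exists\,(r_0,r_1,r_2)\in\mathcal I(\bar P)\text{ with } r_1\le R_1,\ r_2\le R_2,\\
R_0\ge H(X_1|B)+H(X_2|A)+r_0+r_1+r_2
\end{array}\right\},\\
\Pin&:=\{\bar P\mid (R_1,R_2)\text{ is sufficient for }\bar P\}.
\end{align*}
Both sets are closed by Lemma~\ref{lem:closed}. They involve one letter, but an unbounded number of rounds.

\begin{teo}\label{th:dec}
For every two-way channel, the following hold.
\begin{enumerate}
\item[(i)] $\Rdec=\Rin$.
\item[(ii)] $\Pin$ is the closure of the set of targets achievable, at some rate $R_0$, with at least one decodable signal.
\item[(iii)] A target with $H(X_1|B)=0$ or $H(X_2|A)=0$ is in $\mathcal P$ if and only if it is in $\Pin$.
\end{enumerate}
\end{teo}

\begin{teo}[Main result]\label{th:dich}
Fix two separate links of positive capacity. Then $\mathcal P=\Pin$ for every source $\bar P_{U_1U_2}$ if and only if at least one of the links is lossless.
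\end{teo}

For example, take any two binary symmetric links with crossover probabilities in $(0,1/2)$. For a suitable source, some target can be achieved only if \emph{neither} node is able to decode the other's signal. The next two theorems concern the size of this effect.

\begin{teo}\label{th:outer}
Consider separate links and any source, with $Y_2$ a function of $X_2$. If $\bar P\in\mathcal P$, then for every $\mu>0$ the pair
\[
\big(R_1+\mu H(X_1),\ R_2+R_2/\mu\big)
\]
is sufficient for $\bar P$. If $Y_1$ is also a function of $X_1$, then $(2R_1,2R_2)$ is sufficient.
\end{teo}

A \emph{fading link} has an input matrix $x\in\mathbb F_2^{c\times(\ell+1)}$, a random state $S\in\mathbb F_2^\ell$, and the output $\big(S,\,x\binom1S\big)$. Its capacity is $c$. In the following three networks, node $i$ observes $S_i$ and the target signals are uniform, so $R_1=R_2=c$.
\begin{enumerate}
\item[(a)] There are two fading links with independent uniform states, and no source. The target actions are $V_1=V_2=\ip{S_1}{S_2}$.
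\item[(b)] The same, except that the probability of $(s_1,s_2)$ is proportional to $\theta$ if $\ip{s_1}{s_2}=1$ and to $1-\theta$ otherwise, where $0<\theta<1/2$.
\item[(c)] $S_1$ is a uniform source, and link 1 is a fading link with an independent uniform state $S_2$. Link 2 maps $X_2=(Q,Y_2)\in\mathbb F_2^\ell\times\mathbb F_2^c$ to $Y_2$. The target actions are $V_1=V_2=\ip{S_1}{S_2+Q}$.
\end{enumerate}

\begin{teo}\label{th:ip}
In all three networks, the target is outside $\Pin$ if $c<\ell/2-1$. However:
\begin{enumerate}
\item[(i)] in (a) and (c), it is achievable if $c\ge\sqrt{\ell+1}+1$;
\item[(ii)] in (b), for every $\ell$ there is a $\theta$ for which it is achievable with $c=4$.
\end{enumerate}
In (c) the order $\sqrt\ell$ is optimal: the target is outside $\mathcal P$ if $c<(\sqrt{\ell+1}-1)/2$.
\end{teo}

\begin{oss}
The proof of Theorem~\ref{th:dec} also covers a constant $X_2$, provided that node 2 is silent in the protocols. Take $X_1=X$, $Z_1=U$, $Z_2=Y$, $V_2=V$ and $V_1$ constant. Up to closure, the constraints become $I(W;U|X)\le I(X;Y)$ and
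\[
R_0\ge H(X|Y)+I(W;U|X)+I(W;V|UXY)=I(W;UXV|Y)+H(X|WY).
\]
This is the inner bound of \cite{cllb}, which is therefore exactly the region of codes with a decodable signal.
\end{oss}

\begin{oss}
We do not characterize $\mathcal P$ in general when neither link is lossless. We also do not know whether the order $\sqrt\ell$ is optimal in (a).
\end{oss}

\paragraph*{Comparison with empirical coordination}
Our bounds on $(r_1,r_2)$ use only the convergence of the law of a uniformly chosen slot, and strong coordination implies empirical coordination. Hence all the statements about $\mathcal P$ also hold for empirical coordination with common randomness. In particular, when one link is lossless, the two notions give the same targets, in line with the conjecture in \cite{cpc}.

\section{Achievability proof of Theorem~\ref{th:dec}}\label{sec:ach}

We prove $\Rin\subseteq\Rdec$. This also gives the achievability claims in (ii) and (iii).

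\subsection{Reduction to strict inequalities}
Let $(\bar P,R_0)\in\Rin$, and take protocols as in Definition~\ref{def:cost}. Let node 1 first announce a coin toss, after which, with a small probability $\theta$, both nodes stop and output constants. This multiplies $I_1$ and $I_2$ by $1-\theta$. It increases $I_0$ by at most the binary entropy of $\theta$, and moves the law by at most $\theta$. Since $R_i>0$, the modified protocols eventually satisfy $I_i<R_i$.

As $\Rdec$ is closed, it suffices to achieve the law produced by one such protocol at every rate above $H(X_1|B)+H(X_2|A)+I_0+I_1+I_2$.

\subsection{Block-Markov scheme}
Choose $\varepsilon>0$ with $I_i+2\varepsilon<R_i$, and use $k$ blocks of length $n$. In every block, node $i$ generates its signal by Lemma~\ref{lem:bin} with $\rho=I_i+\varepsilon$, taking the index $K$ from fresh common randomness. At the end of the block, each node decodes the other's signal and index $M$.

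The nodes run the $q$-round code of Lemma~\ref{lem:yga} on the records of each block $j\le k-q$, with fresh randomness for each block. Its $u$-th message is sent in block $j+u$. To do so, node $i$ concatenates all its messages due in the current block and fills up with zeros to rate $I_i+\varepsilon$. It adds a fresh one-time pad and uses the result as its index $M$. The total rate of common randomness is
\[
H(X_1|B)+H(X_2|A)+I_0+I_1+I_2+5\varepsilon .
\]

\subsection{Coordination of all blocks}
Because of the pads, the four indices used in a block are jointly uniform, and independent of the earlier blocks and of the randomness of the simulation codes. The records of different blocks are therefore independent of each other and of that randomness. In each block, the two signals are independent and within $o(1)$ of i.i.d. So the records are within $o(1)$ of $\bar P_{AB}^{\otimes n}$, and both decoders fail with probability $o(1)$.

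If no decoder fails, the actions are those of the simulation codes over error-free links. Hence the first $k-q$ blocks are within $k\cdot o(1)$ of the desired i.i.d.\ law. Let $k\to\infty$ slowly with $n$. Both signals are decodable by Fano's inequality. \hfill$\square$

\section{Outer bounds of Theorems~\ref{th:dec} and~\ref{th:outer}}\label{sec:conv}

By Lemma~\ref{lem:closed}, we may ignore closures. Consider codes that achieve $(\bar P,R_0)$, and let $T$ be an independent uniform index in $\{1,\dots,n\}$. Information quantities without a time index are evaluated under the law of slot $T$, which converges to $\bar P$.

\subsection{Identification of the protocol}
On inputs distributed as $(A_T,B_T)$, the nodes proceed as follows.
\begin{itemize}
\item Node 1 draws $(T,C,A^{T-1},X_2^{T-1})$ conditionally on $X_T=X$ and sends it. Node 2 privately draws $B^{T-1}$ conditionally on this message and on $X_T=X$.
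\item The inputs serve as the records of slot $T$. For $s=T+1,\dots,n$, node 2 draws $X_{2,s}$ with its encoder and sends it. Node 1 then draws $X_{1,s}$ and $Z_s$, and sends $Z_{2,s}$.
\item Each node generates its action sequence and outputs the $T$-th component.
\end{itemize}
Here $X_2^{t}$ denotes the first $t$ signals of node 2. Given $X_T$, the pair $Z_T$ is independent of $T$, $C$ and the past. All variables therefore have the same joint law as in the code, and $W=(T,C,A^{T-1},X_2^{T-1},B_{T+1}^n)$.

\subsection{Information constraints}
Put
\begin{align*}
nh_1&:=\textstyle\sum_tH(X_{1,t}|CA^{t-1}),&
ne_1&:=\textstyle\sum_tH(X_{1,t}|CA^{t-1}B^n)\le H(X_1^n|B^nC),\\
nh_2&:=\textstyle\sum_tH(X_{2,t}|CB^{t-1}),&
ne_2&:=H(X_2^n|A^nC).
\end{align*}
Strict causality and the chain rule give
\begin{equation}\label{eq:joint}
H(A^nB^n|C)=n\,[h_1+h_2+H(Z|X)].
\end{equation}
Subtracting $H(B^n|C)\le n[h_2+H(Z_2|X_2)]$, we obtain
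\begin{equation}\label{eq:cond}
H(A^n|B^nC)\ge n\,[h_1+H(Z_1|XZ_2)-I(X_1;Z_2|X_2)].
\end{equation}
The same inequality holds with the nodes exchanged.

Since conditioning reduces entropy,
\begin{align*}
nI_1&\le nH(Z_1|XZ_2)-\textstyle\sum_tH(Z_{1,t}|CA^{t-1}X_{1,t}B^n)\\
&=nH(Z_1|XZ_2)-H(A^n|B^nC)+ne_1,\\
nI_2&\le nH(Z_2|XZ_1)-\textstyle\sum_tH(Z_{2,t}|CA^nX_2^nB_{t+1}^n)\\
&=nH(Z_2|XZ_1)-H(B^n|A^nC)+ne_2 .
\end{align*}
The first equality uses the chain rule forward in time, and the second uses it backward. With \eqref{eq:cond}, this gives
\begin{equation}\label{eq:info}
I_i+h_i\le R_i+e_i+o(1),\qquad i=1,2.
\end{equation}

\subsection{Bound on $R_0$}
Strong coordination and the continuity of entropy give $H(A^nB^nV^n)\ge nH(ABV)-o(n)$. We also have $H(V^n|A^nB^nC)\le nH(V|ABW)$. Hence, by \eqref{eq:joint} and then \eqref{eq:info},
\begin{align*}
R_0\ge\tfrac1nI(C;A^nB^nV^n)&\ge H(X_1)+H(X_2)-h_1-h_2+I_0-o(1)\\
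&\ge H(X_1|B)+H(X_2|A)+I_0+I_1+I_2-e_1-e_2-o(1).
\end{align*}
If both signals are decodable, then $e_1,e_2\to0$. Passing to a subsequence along which the costs converge, and applying Lemma~\ref{lem:closed}, proves (i).

\subsection{One decodable signal}
Inequality \eqref{eq:info} does not depend on the law or the size of $C$. So we may move the local randomness into $C$, which makes the encoders deterministic. Then $e_1=0$, and $e_2$ does not increase. If $X_2$ is decodable, \eqref{eq:info} shows that $(R_1,R_2)$ is sufficient. For arbitrary codes, $e_2\le H(X_2|A)$, so $(R_1,R_2+H(X_2|A))$ is sufficient for every $\bar P\in\mathcal P$. Together with the symmetric statements, this proves (ii) and (iii). \hfill$\square$

\subsection{Proof of Theorem~\ref{th:outer}}
Again make the encoders deterministic, so that $X_t$ is a function of $\Pi_t:=(C,A^{t-1},B^{t-1})$. Fix $\sigma\in\{0,1\}^n$. Slot $s$ can be simulated with three messages:
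\[
(U_{2,s},\,Y_{1,s},\,Y_{2,s})\ \text{ if }\sigma_s=0,\qquad
(U_{1,s},\,X_{1,s},\,Y_{2,s})\ \text{ if }\sigma_s=1 .
\]
The first message is drawn and sent by its owner, and the other node privately draws its own source symbol conditionally on it. The second message, denoted by $M_s$, comes from node 1. If it is $X_{1,s}$, then node 2 draws $Y_{1,s}$ privately. The third message comes from node 2.

In the new protocol, node 1 draws $(T,\Pi_T)$ given $X_T=X$ and sends it. The inputs serve as slot $T$, the later slots are simulated as above, and the nodes output their $T$-th actions. This produces the law of slot $T$.

Let $\Lambda_{t,s}$ consist of the messages of slots after $t$ that precede $M_s$. The opening message, the source symbols and the messages of node 2 contribute nothing to $I_1$. Therefore
\[
nI_1=\sum_td_t,\qquad d_t:=\sum_{s>t}I(M_s;A_t|\Pi_tB_t\Lambda_{t,s}).
\]
If $\sigma_t=0$, the messages associated with slots $1,\dots,t$ are functions of $(\Pi_t,B_t)$. We may then replace $\Lambda_{t,s}$ by $\Lambda_{0,s}$, and so
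\[
\sum_{t:\sigma_t=0}d_t\le\sum_s\sum_{t<s}I(M_s;A_tB_t|\Pi_t\Lambda_{0,s})
\le\sum_sI(M_s;\Pi_s\Lambda_{0,s})\le\sum_sI(M_s;X_{1,s}).
\]
Now draw $\sigma$ i.i.d.\ Bernoulli$(\lambda)$ and include it in the opening message. The number $d_t$ depends only on $\sigma_{t+1}^n$, so it is independent of $\sigma_t$. Taking expectations gives
\[
(1-\lambda)I_1\le(1-\lambda)I(X_1;Y_1)+\lambda H(X_1).
\]
If $\sigma_t=1$, the messages of slot $t$ are functions of $A_t$. The same argument, applied to the messages $Y_{2,s}$, thus gives $\lambda I_2\le H(Y_2)=R_2+o(1)$. Take $\lambda=\mu/(1+\mu)$.

If $Y_1$ is a function of $X_1$, use $M_s=Y_{1,s}$ for both values of $\sigma_s$. The argument is unchanged and gives $(1-\lambda)I_1\le R_1+o(1)$. Take $\lambda=1/2$. \hfill$\square$

\section{Proof of Theorem~\ref{th:dich}}\label{sec:dich}

If one link is lossless, Theorem~\ref{th:dec}(iii) gives $\mathcal P=\Pin$. Suppose now that neither link is lossless. We construct an achievable target outside $\Pin$.

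The target mixes two tasks. The first, called a \emph{box}, leaves the nodes with additive shares of a product of bits of their signals. The second, called a \emph{job}, asks for such shares of source symbols, along with noisy copies of those symbols. By sending earlier source symbols uncoded during a box, the nodes complete a job while paying only for the noisy copies. A one-letter protocol must pay more.

\subsection{Source and target}
Identify $\mathcal X_i$ with a cyclic group and let $X_i$ be uniform, so that $R_i>0$. Write $Y=(Y_1,Y_2)$, and let $p$ be the law of $O:=(X,Y)$. Choose an output $y_i^*$ of link $i$ that is reachable from two inputs, and a map $\phi_i:\mathcal X_i\to\mathbb F_2$ that separates them. Then
\[
\kappa:=\mathbb P\{Y=(y_1^*,y_2^*)\}\ \min_{i,u}\log\frac1{\mathbb P\{\phi_i(X_i)=u\mid Y_i=y_i^*\}}>0 .
\]

The source is $U_i=(J_i,F_i,G_i,D_i)$, where $J_1,J_2,F_1,F_2,G_1,D_1,D_2$ are independent. Here $J_i$ is uniform on $\mathcal X_i$, the variables $F_1,F_2,G_1$ are uniform bits, and $G_2=G_1+F_1F_2$. The variable $D_i$ has an entropy $\rho_i$ chosen below; its role is to use up spare capacity.

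The actions are $V_i=(V_0,N_i)$, with common part $V_0=(L,D_1,D_2,E)$. The label $L$ is independent of $(A,B)$, and determines the other components as follows.
\begin{itemize}
\item With probability $\beta$, $L=\mathsf{box}$. Then $E=(Y,E_1,E_2)$ with $E_i=\phi_i(X_i)+F_i$, and $N_1=N_2=0$.
\item With probability $\alpha$, $L=\mathsf{job}$. Draw a fresh $O'=(X',Y')\sim p$ and a fresh uniform bit $N_1$. Then $E=(K_1,K_2,Y')$ with $K_i=X_i'-J_i$, and $N_2=N_1+\phi_1(X_1')\phi_2(X_2')$.
\item Otherwise, $L=\mathsf{idle}$ and $E,N_1,N_2$ are constant.
\end{itemize}
In a job, $(K_1,K_2)$ is independent of the inputs, and $Y_i'$ is the output of link $i$ for the input $J_i+K_i$. Each bit $N_i$, taken alone, is independent of $(A,B,O')$. Also, $F_1$ is independent of $(F_2,G_2)$, and $F_2$ is independent of $(F_1,G_1)$. Hence
\begin{align*}
\Delta_1&:=I(V_2;A|BX)=\rho_1+\beta\,(1+H(Y_2|X_2))+\alpha R_1,\\
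\Delta_2&:=I(V_1;B|AX)=\rho_2+\beta\,(1+H(Y_1|X_1))+\alpha R_2 .
\end{align*}
Choose $\beta\in(0,1/2)$ so that the middle term of $\Delta_i$ is below $R_i/2$ for both $i$. Then choose $\alpha>0$ so small that, with $\gamma:=3\alpha^2/\beta$,
\begin{equation}\label{eq:par}
\gamma<\alpha,\qquad\gamma\log|\mathcal X_i|<\kappa\alpha/3,\qquad\alpha(R_i+\kappa)<R_i/2\qquad(i=1,2).
\end{equation}
We can now choose $\rho_i>0$ so that
\begin{equation}\label{eq:tight}
\Delta_i=R_i-\kappa\alpha/3 .
\end{equation}

\subsection{The target is outside $\Pin$}
Suppose that $(R_1,R_2)$ is sufficient, and take $W$ from Lemma~\ref{lem:cross}. By \eqref{eq:tight},
\begin{equation}\label{eq:excess}
I(W;A|BXV_2)+I(W;B|AXV_1)\le2\kappa\alpha/3 .
\end{equation}
Let $\Phi_i:=\phi_i(J_i+K_i)$ in a job and $\Phi_i:=0$ otherwise. Put $\Theta:=(W,F_1,G_1)$. Given $V_0$, the bit $\Phi_1$ is independent of $(B,X,N_2,F_1,G_1)$, and $\Phi_2$ is independent of $(A,X,N_1)$. Therefore
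\begin{align*}
I(W;A|BXV_2)&\ge I(W;\Phi_1|BXV_2F_1G_1)\ge I(\Theta;\Phi_1|V_0),\\
I(W;B|AXV_1)&\ge I(W;\Phi_2|AXV_1)\ge I(\Theta;\Phi_2|V_0).
\end{align*}

Fix a value of $(\Theta,V_0)$ with $L=\mathsf{job}$. Under the target, $A$ and $B$ are independent given $(X,F_1,G_1)$. By the crossing property, the conditional support is thus the product of a set of values of $(A,V_1)$ and a set of values of $(B,V_2)$. Suppose that $\Phi_1$ and $\Phi_2$ each took both values on it. Adding the identity $N_1+N_2=\Phi_1\Phi_2$ over the four corners of a suitable rectangle would give $0=1$. So some $\Phi_i$ is conditionally constant, say equal to $u$.

For this $i$, the divergence of the law of $\Phi_i$ given $(\Theta,V_0)$ from its law given $V_0$ equals $-\log\mathbb P\{\phi_i(X_i')=u\mid Y_i'\}$. Keeping only the event $\{L=\mathsf{job},\ Y'=(y_1^*,y_2^*)\}$ in the average, we get
\[
I(\Theta;\Phi_1|V_0)+I(\Theta;\Phi_2|V_0)\ge\kappa\alpha .
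\]
This contradicts \eqref{eq:excess}.

\subsection{Hiding reused signals}
Our code will reuse the signals $O$ of some boxes as the variables $O'$ of earlier jobs. Matching the slots secretly is not enough for strong coordination, because the two histograms would have correlated fluctuations. The next lemma cancels this correlation with about $\gamma n=O(\alpha^2n)$ symbols, which costs less than the gain of order $\alpha n$.

\begin{lem}\label{lem:decor}
Let $n_1/n\to\alpha$, $n_2/n\to\beta$ and $m=\lfloor(\alpha-\gamma)n\rfloor$. Let $O_1,\dots,O_{n_2}$ be i.i.d.\ with law $p$, and set $O_u'=O_u$ for $u\le m$. There is a randomized rule that sees only $O_{m+1},\dots,O_{n_2}$ and generates $O'_{m+1},\dots,O'_{n_1}$ with the following property. After the two lists are shuffled uniformly and independently, their joint law is within $o(1)$ of $p^{\otimes(n_1+n_2)}$.
\end{lem}
\begin{IEEEproof}
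Restrict the alphabet to the support of $p$. The shuffled lists are uniform given their count vectors, and so are i.i.d.\ lists. It is therefore enough to compare count vectors.

Put $m'=\lfloor\beta n/2\rfloor$ and $g=\lceil m^2/m'\rceil$. Let $\nu$ count the first $m$ symbols $O_u$, and let $\nu'$ count the next $m'$. Let $\omega$ be a nonnegative integer vector with sum $g$ that is nearest to
\[
gp-\frac m{m'}\,(\nu'-m'p).
\]
Since $g=\Theta(n)$, the rounding error is $O(1)$ with probability tending to one. The rule outputs $g$ symbols with counts $\omega$, followed by $n_1-m-g$ fresh i.i.d.\ symbols.

The two count vectors are $(\nu+\nu'+\zeta,\ \nu+\omega+\zeta')$. Here $\zeta$ and $\zeta'$ are multinomial vectors, independent of each other and of $(\nu,\nu')$. Their numbers of trials are
\[
n_2-m-m'\ge(\beta/2-\alpha)n-o(n),\qquad n_1-m-g\ge(\alpha^2/\beta)\,n-o(n).
\]
Both grow linearly, because $\gamma<\alpha$ means $\alpha<\beta/3$. For independent i.i.d.\ lists, the count vectors can be written as $(\nu+\nu'+\zeta,\ \nu''+\zeta')$, where $\nu''$ is an independent multinomial vector with $m+g$ trials.

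Let $\Gamma$ be the covariance matrix of one trial. Before rounding, $\nu+\omega$ has mean $(m+g)p$ and covariance $(m+m^2/m')\Gamma$. Its cross-covariance with $\nu+\nu'$ is $(m-(m/m')m')\Gamma=0$. By the central limit theorem, the pairs $(\nu+\nu',\nu+\omega)$ and $(\nu+\nu',\nu'')$ have the same Gaussian limit after the same centering and division by $\sqrt n$. By Skorokhod's representation theorem, their laws can be coupled so that the difference is $o(\sqrt n)$ in probability. Each half of the difference is an integer vector with sum zero.

Finally, moving one unit between two coordinates of a multinomial vector with $\Theta(n)$ trials changes its law by $O(n^{-1/2})$. Indeed, given the other coordinates, this shifts a binomial variable by one. With probability $1-e^{-\Omega(n)}$, that variable has $\Theta(n)$ trials, and then its law is unimodal with maximum $O(n^{-1/2})$. Adding the independent pair $(\zeta,\zeta')$ therefore turns a difference of size $o(\sqrt n)$ into a distance $o(1)$.
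\end{IEEEproof}

\subsection{Coding scheme}
We first allow unlimited common randomness, and use $k$ blocks of length $n$. The common randomness supplies i.i.d.\ labels for all slots. In each block, it also supplies independent uniform orderings of the job slots and of the box slots. Except with probability $o(1)$ per block, the numbers of these slots are within $n^{2/3}$ of $\alpha n$ and $\beta n$. We assume this from now on.

\emph{Uncoded slots.} For $u\le m$, the $u$-th job of block $j$ is \emph{matched} with the $u$-th box of block $j+1$. In that box, node $i$ sends $X_i=J_i+K_i$. Here $J_i$ is its source symbol from the job, and $K_i$ is a fresh uniform common key.

\emph{Coded slots.} In block 1, the signals are read from the common randomness. In the remaining $n-m$ slots of each later block, node $i$ sends a word from a fresh random codebook with i.i.d.\ uniform letters. The word carries four items about the previous block:
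\begin{itemize}
\item an almost lossless description of the symbols $D_i$;
\item the bits $E_i$ of all boxes;
\item a Slepian--Wolf bin index of the link outputs that node $i$ received in the boxes, for which the other node's own signals are side information;
\item the symbols $J_i$ of the unmatched jobs.
\end{itemize}
Up to an arbitrarily small excess, the required rate per slot of the block is
\[
\Delta_i-\alpha R_i+\gamma\log|\mathcal X_i|<(1-\alpha)R_i,
\]
by \eqref{eq:par} and \eqref{eq:tight}. Since $n-m\ge(1-\alpha)n$, the words are decoded with error probability $o(1)$.

\emph{Actions.} Both nodes now know $D_1$ and $D_2$ in every slot, and $E$ in every box. For a matched job, define $O'$ to be the signals $O$ of its box. Both nodes know $K_1$, $K_2$ and $Y'$. With a fresh common uniform bit $N$ and the variables of the box, they output
\[
N_1=N+E_1E_2+E_2F_1+G_1,\qquad N_2=N+E_1F_2+G_2 .
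\]
These bits satisfy $N_1+N_2=(E_1+F_1)(E_2+F_2)=\phi_1(X_1')\phi_2(X_2')$, as required.

In the unmatched boxes, both nodes know all of $O$, since they have decoded the codewords. They apply Lemma~\ref{lem:decor} to the boxes of block $j+1$, using common randomness, to obtain $O'$ for the unmatched jobs of block $j$. There they also know $J_1$ and $J_2$, so they can output $K_i=X_i'-J_i$ and $Y'$. They take $N_1$ to be a fresh common uniform bit and compute $N_2$ from it.

\subsection{Coordination of all blocks}
Because the keys and codebooks are fresh, the sources and signals of all $kn$ slots are exactly i.i.d. They are also independent of the labels, the orderings, the fresh common bits and the randomness of Lemma~\ref{lem:decor}. In particular, the source coding steps fail with probability $o(1)$ per block.

Consider the actions that result when every message is correctly recovered. They are the same function as in the target of the records, the labels, the variables $O'$ and the bits $N_1$ of the jobs. These bits are i.i.d.\ uniform and independent of the other three.

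Given the labels, the list of variables $O'$ of block $j$ depends only on the signals in the boxes of block $j+1$ and on independent randomness. This randomness is separate for each $j$, and the orderings provide the two shuffles of Lemma~\ref{lem:decor}. Replacing the list by a fresh i.i.d.\ list thus changes the joint law by $o(1)$. It follows that the first $k-2$ blocks are within $k\cdot o(1)$ of $\bar P^{\otimes(k-2)n}$. Let $k\to\infty$ slowly.

\subsection{Rate of common randomness}
We reduce the common randomness by sampling, as in \cite{newman}. Draw $2^{knR_0}$ independent copies of it, and let $C$ select one uniformly. The new probability of an outcome is an unbiased estimate of the old one, with variance at most $2^{-knR_0}$ times the old one. By the Cauchy--Schwarz inequality, the expected distance between the two laws is at most
\[
\big(|\mathcal A\times\mathcal B\times\mathcal V|\,2^{-R_0}\big)^{kn/2}.
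\]
This vanishes if $R_0>\log|\mathcal A\times\mathcal B\times\mathcal V|$. Fixing a good sample shows that the target is achievable at a finite rate. \hfill$\square$

\appendix[Explicit linear coding schemes]

We prove Theorem~\ref{th:ip}. In all the schemes, each sender adds a fresh uniform common key to its intended input. The receiver knows the state, and removes the contribution of the key by linearity. The signals are then exactly i.i.d.\ uniform and independent of the states, at a finite rate $R_0$. Since the target actions are a function of the records, it suffices to compute them with vanishing block error probability.

A row $(x_0,x)$ of the input delivers the bit $x_0+\ip xS$. It can carry either one data bit, or the inner product of a vector chosen by the sender with the receiver's current state.

\subsection{Networks (a) and (c)}
Use blocks of $c$ slots, and let $\Sigma=\sum_sS_{2,s}$ within a block. For every slot $t$ of the block,
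\begin{equation}\label{eq:ip}
\ip{S_{1,t}}{S_{2,t}}=\ip{S_{1,t}}{\Sigma}+\Big\langle S_{1,t},\sum_{s<t}S_{2,s}\Big\rangle+\sum_{s>t}\ip{S_{1,t}}{S_{2,s}} .
\end{equation}
The last two terms pair states from different slots, so strictly causal encoders can evaluate them through the links.

In (a), node 1 places the earlier vectors $S_{1,t}$, $t<s$, in at most $c-1$ rows of slot $s$. Node 2 thereby learns the last term of \eqref{eq:ip} for every $t$. In slot $t$, node 2 places $\sum_{s<t}S_{2,s}$ in one row, so node 1 learns the middle term.

During the next block, node 2 uses its other $c-1$ rows to send $\Sigma$ and the $c$ last terms. This is possible because $c\ge\sqrt{\ell+1}+1$ implies $c(c-1)\ge\ell+c$. Node 1 now knows the $c$ actions, and sends them in its remaining row during the following block. All blocks but the last two are coordinated exactly.

In (c), node 2 sets $Q_t=K_t+\sum_{s<t}S_{2,s}$, where $K_t$ is the key of that component. The target action is then
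\[
\ip{S_{1,t}}{\Sigma+K_t}+\sum_{s>t}\ip{S_{1,t}}{S_{2,s}},
\]
and the same scheme applies without the middle term. This proves (i).

\subsection{Network (b)}
By Gallager's theorem \cite[Chapter 2]{gal}, there is $\delta=\delta(\ell)>0$ with the following property. For all large multiples $n$ of $3(\ell+1)$, some binary code of length $n$ and minimum distance at least $\delta n$ has a parity-check matrix with $3$ ones per column and $3(\ell+1)$ ones per row. This matrix has $n/(\ell+1)$ rows.

Take $\theta<\delta/2$. At most half of the pairs $(s_1,s_2)$ have inner product one, so $\mathbb P\{\ip{S_1}{S_2}=1\}\le\theta$. With probability $1-o(1)$, the action sequence of a block has weight below $\delta n/2$, and it can then be recovered from its syndrome.

For a parity check with support $\mathcal G$, the syndrome bit is
\[
\sum_{t\in\mathcal G}\ip{S_{1,t}}{S_{2,t}}
=\Big\langle\sum_{t\in\mathcal G}S_{1,t},\sum_{t\in\mathcal G}S_{2,t}\Big\rangle
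+\sum_{t\in\mathcal G}\Big\langle S_{1,t},\sum_{s\in\mathcal G,\,s<t}S_{2,s}\Big\rangle
+\sum_{t\in\mathcal G}\Big\langle\sum_{s\in\mathcal G,\,s<t}S_{1,s},\,S_{2,t}\Big\rangle .
\]
Each slot lies in three checks, and each node places its three partial sums in three rows. Node 1 learns the second term and node 2 learns the third.

During the next block, node 2 uses its fourth row to send $\sum_{t\in\mathcal G}S_{2,t}$ and the third term for every check. This takes $\ell+1$ bits per check, or $n$ bits in all. Node 1 computes the syndrome, decodes the actions, and sends them in its fourth row during the following block. Letting the number of blocks grow slowly proves (ii).

\subsection{Lower bounds}
Let $(r_1,r_2)$ be sufficient, and take $W$ from Lemma~\ref{lem:cross}. Given $X$, the records $A$ and $B$ are equivalent to $S_1$ and $S_2$, and every pair of states has positive probability. By the crossing property, the support of $(S_1,S_2)$ given $W=w$ is a product $\mathcal S_1\times\mathcal S_2$. Since $V_1=V_2$ also holds at the crossed points, the action is constant on it.

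In (c), translate $\mathcal S_2$ by $Q$, which is determined by $w$. In every case the inner product is now constant on $\mathcal S_1\times\mathcal S_2$, so a translate of $\mathcal S_1$ is orthogonal to $\mathcal S_2$. This gives the classical bound $|\mathcal S_1||\mathcal S_2|\le2^\ell$ \cite{kn}, and hence
\[
r_1+r_2\ge H(S_1|S_2)+H(S_2|S_1)-H(S_1S_2|W)\ge H(S_1|S_2)+H(S_2|S_1)-\ell .
\]
In (a) and (c), the right-hand side equals $\ell$. In (b), each state is uniform on a set of size at least $2^{\ell-1}$ given the other state and the inner product, so the right-hand side is at least $\ell-2$. Membership in $\Pin$ therefore requires $2c\ge\ell-2$.

Finally, suppose that the target of (c) is in $\mathcal P$. Apply Theorem~\ref{th:outer} with $H(X_1)=c(\ell+1)$ and $\mu=(\ell+1)^{-1/2}$. We obtain $\ell\le2c\,(1+\sqrt{\ell+1})$, that is, $c\ge(\sqrt{\ell+1}-1)/2$. \hfill$\square$

\end{document}
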